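# A Differentially Private Sinkhorn Algorithm with Near-Optimal Privacy-Utility Tradeoff

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately the dual potentials of entropic optimal transport between two $n$-point datasets can be released under $(\varepsilon,\delta)$-differential privacy. For costs in $[0,B]$ and regularization $\eta\le B$, Wang and Goldfeld stated a dual gap bound proportional to $e^{48B/\eta}/n$ and left lower bounds open. We show that the minimax gap is $B\min\{1,e^{B/\eta}/(n\varepsilon)\}$, up to factors polylogarithmic in $n$, $1/\delta$, and the alphabet size. This rate is attained in polynomial time by Sinkhorn iterations with multiplicative Gamma noise, followed by a private summary of the last iterate. For an individual cost, the exponential is replaced by a complexity parameter of its kernel, which is polynomial in $1/\eta$ for Lipschitz costs in fixed dimension. The same parameter bounds the required sample size from below for every cost.**

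## I. Introduction

Entropic optimal transport (EOT) compares two distributions through

$$\mathsf{OT}_c^\eta(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\mathbb E_\pi[c]+\eta\,\mathsf D_{\mathsf{KL}}(\pi\|\mu\otimes\nu),$$

where $\Pi(\mu,\nu)$ is the set of couplings. The Sinkhorn algorithm [2], [3] solves this problem by computing two dual potentials, which determine the optimal coupling. When $\mu$ and $\nu$ are built from personal records, the potentials can reveal those records.

Wang and Goldfeld [1] studied this problem under differential privacy (DP). They add Gaussian noise to the iterates and measure utility by the expected dual gap. For costs bounded by $B$, their privacy-utility tradeoff (PUT) [1, Corollary 1] is, up to a logarithm,

$$\frac{\eta B\,e^{48B/\eta}}{n(\varepsilon-\underline\varepsilon)},\qquad 0<\underline\varepsilon<\varepsilon .$$

They point out that private strongly convex optimization admits a faster rate, and they ask for lower bounds [1, Remark 4].

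### *A. Contributions*

We determine the worst-case PUT up to polylogarithmic factors, jointly in $n$, $\varepsilon$, $B$, and $\eta\le B$ (Corollary 1). The constant $48$ in the exponent drops to $1$. Neither this constant nor the rate $1/(n\varepsilon)$ can be improved.

The upper bound adapts to the cost through a parameter $\Gamma\le e^{B/\eta}$ (Theorem 1), which covering numbers also control. For every cost with $\Gamma$ above an absolute constant, order $\Gamma/\varepsilon$ records are necessary (Theorem 3).

We also correct the formulation. The algorithm of [1] outputs one coordinate per record, and no DP output of that form has vanishing gap (Proposition 1). We release functions on the data alphabets, with the same privacy definition and the same utility measure.

### *B. Related work*

To our knowledge, [1] is the only earlier PUT for the EOT dual gap with general bounded costs. Private Sinkhorn methods have also been proposed for generative modeling [8] and federated computation [9]. Lalanne et al. [6], [7] study private estimation of unregularized transport maps, and [7] obtains near-minimax rates under smoothness assumptions. Without privacy, dimension-free and covering-number bounds for EOT appear in [10], [11].

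Several of our tools are borrowed. Matrix scaling with Gamma noise is known in statistics as Bayesian iterative proportional fitting [12]. We treat its stationary law as an exponential mechanism [13] that satisfies a form of joint DP [14]. The release step combines amplification by sampling [15] with the relative-error mechanism of Ghazi et al. [5]. The utility proof uses integration by parts in the manner of Stein [16] and the classical contraction of matrix scaling [17]. The parameter $\Gamma$ is a Shtarkov sum [18], or exponentiated maximal leakage [19]. The lower bounds adapt reconstruction attacks [20], including their Hadamard form [21].

## II. Background and Preliminaries

Throughout, $\mathcal X,\mathcal Y$ are finite alphabets of size at most $N$, and the cost $c:\mathcal X\times\mathcal Y\to[0,B]$ is public. Enlarging $B$ if needed, we assume $L:=B/\eta\ge1$. We write $K=e^{-c/\eta}$, $\mu(f)=\int f\,d\mu$, $s\wedge t=\min\{s,t\}$, and $\operatorname{osc}f=\max f-\min f$. The symbols $C,C_0,c_0$ denote positive absolute constants.

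### *A. Entropic Optimal Transport*

For potentials $\theta=(\varphi,\psi)$, viewed as one function on $\mathcal X\sqcup\mathcal Y$, set

$$p_\theta=e^{(\varphi\oplus\psi-c)/\eta},\qquad \mathsf F(\theta)=\eta\,(\mu\otimes\nu)(p_\theta)-\mu(\varphi)-\nu(\psi).$$

By EOT duality [3], $\min\mathsf F=\eta-\mathsf{OT}^\eta_c(\mu,\nu)$. A minimizer $\theta^*$ can be chosen so that $p^*=p_{\theta^*}$ satisfies $\nu(p^*(x,\cdot))=\mu(p^*(\cdot,y))=1$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. Hence the *dual gap* is

$$\mathsf G(\theta):=\mathsf F(\theta)-\min\mathsf F=\eta\,(\mu\otimes\nu)\big(p^*\,\ell(\log(p_\theta/p^*))\big),\tag{1}$$

where $\ell(t)=e^t-1-t\ge(1\wedge t^2)/3$. This is the quantity bounded in [1, Theorem 1]. Note that $\mathsf G(0)\le B$.

### *B. Differential Privacy*

Two datasets are neighbors if they differ in one record. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if

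$$\mathbb P(\mathcal A(D)\in A)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in A)+\delta$$

for all neighbors $D,D'$ and all events $A$. We assume $\varepsilon,\delta\in(0,1]$ and use the standard rules for composition and group privacy [4].

The following consequence of [5] is derived in Section V-E. For a multiset $Z$, let $Z(E)$ count its elements in $E$.

**Lemma 1** (Private counts). *Let $\mathcal E$ be a family of subsets of a finite set $\mathcal U$, let $n\ge2$, and let $\delta_0\in(0,1)$. There is a polynomial-time mechanism on multisets $Z$ in $\mathcal U$ that is $(\log\frac98,\delta_0)$-DP under insertion or deletion of one element. If $|Z|\le n$, then with probability at least $1-n^{-3}$ its nonnegative outputs satisfy*

$$\max_{E\in\mathcal E}\Big|\sqrt{\hat Z(E)}-\sqrt{Z(E)}\Big|\le C\log^C(en|\mathcal U||\mathcal E|/\delta_0).$$

## III. Differentially Private Entropic OT

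### *A. Problem Formulation*

The dataset is $D=(x_1,\dots,x_n,y_1,\dots,y_n)$, with empirical measures $\mu$ and $\nu$.

**Definition 1** (PUT). *Let $\mathsf U_\eta(c)=\inf_{\mathcal A}\max_D\mathbb E\,\mathsf G(\mathcal A(D))$, where the infimum is over $(\varepsilon,\delta)$-DP mechanisms with values in $\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal Y}$.*

The scalar $\mathsf{OT}_c^\eta$ has sensitivity at most $B/n$, so the Laplace mechanism releases it with error $B/(n\varepsilon)$. The difficulty lies in the potentials. The next result explains why they must be released as functions and why the alphabet size must appear.

**Proposition 1** (Necessity of the formulation). *Let $B=\eta$.*

*(i) If $\delta\le\varepsilon/100$, there is a cost for which every $(\varepsilon,\delta)$-DP mechanism that outputs record-indexed vectors $(\varphi_i)_{i\le n},(\psi_j)_{j\le n}$ has worst-case expected gap at least $\eta/100$, for all $n$.*

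*(ii) For $\varepsilon=1$, $\delta=n^{-2}$, and large $n$, there is a cost with $N=2^{n^3}$ and $\mathsf U_\eta(c)\ge c_0\eta$.*

By (i), Theorems 1 and 2 of [1] cannot both hold for the vectors that their algorithm outputs. The sensitivity estimate there keeps the evaluation point fixed, whereas the $i$th coordinate is evaluated at the private point $x_i$. Our proofs use no result of [1].

### *B. Complexity of the Kernel*

For a nonzero measure $\rho$ on $\mathcal Y$, let $\rho^x(y)=\rho(y)K(x,y)/\rho(K(x,\cdot))$. For $\rho$ on $\mathcal X$, define $\rho^y(x)$ symmetrically.

**Definition 2** (Kernel complexity).

$$\Gamma=\max\Big\{\max_{\rho}\sum_y\max_x\rho^x(y),\ \max_{\rho}\sum_x\max_y\rho^y(x)\Big\}.$$

It follows directly that, for any $\theta$ and any measure $\rho$ on $\mathcal Y$,

$$\rho(p_\theta(x,\cdot))=1\ \text{ for all }x\quad\Longrightarrow\quad\rho\big(\max_xp_\theta(x,\cdot)\big)\le\Gamma,\tag{2}$$

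and symmetrically on $\mathcal X$.

**Lemma 2** (Bounds on $\Gamma$). *Suppose one alphabet is partitioned into $J$ cells, and moving that argument within a cell changes $c$ by at most $\omega$. Then $1\le\Gamma\le Je^{\omega/\eta}$. In particular, $\Gamma\le e^L$.*

## IV. Differentially Private Sinkhorn Algorithm

### *A. The Algorithm*

For a sufficiently large $C_0$, set

$$a=\frac{\varepsilon}{10L},\quad b=an,\quad\gamma=C_0\log^{C_0}\frac{enN}{\delta},\quad\beta=\frac\gamma b,\quad\tau=\frac1{8\beta},\quad R=1+\Big\lceil e^L\log\frac{70n^5}\delta\Big\rceil.$$

For scaling vectors $u,v\in(0,\infty)^n$, let

$$S(x)=\frac1n\sum_jK(x,y_j)v_j,\qquad T(y)=\frac1n\sum_iK(x_i,y)u_i .$$

The algorithm keeps $u,v$ hidden and estimates the functions $S,T$. It does so by sampling *tokens* from $\mathcal U=(\mathcal X\sqcup\mathcal Y)\times\{-n^2,\dots,n^2\}$.

For $t\in\mathbb Z$, let $h_t$ be the hat function on $(0,\infty)$ that equals $1$ at $2^t$, vanishes outside $(2^{t-1},2^{t+1})$, and is linear between consecutive powers of two. Then $\sum_th_t(s)=1$ and $\sum_t2^th_t(s)=s$. Moreover, $s\mapsto(2^th_t(s))_t$ is $3$-Lipschitz into $\ell^1$. The token intensities are

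$$\lambda(x,t)=a2^th_t(S(x))\sum_{i:x_i=x}u_i,\qquad\lambda(y,t)=a2^th_t(T(y))\sum_{j:y_j=y}v_j.\tag{3}$$

Put $w_x(y,t)=w_y(x,t)=2^{-t}K(x,y)$, with $w_x=0$ on $\mathcal X$-tokens and $w_y=0$ on $\mathcal Y$-tokens. Let $\mathcal E$ consist of the nonempty sets $\{w_x>s\}$ and $\{w_y>s\}$ for $s\ge0$. This family is public, and $|\mathcal E|\le2N|\mathcal U|$.

**Algorithm 1** Sinkhorn with Gamma noise

1. If $\beta>1/100$, output $0$. Otherwise replace $x_1$ by a fixed public point and set $v=\mathbf 1$.
2. *Noisy scaling.* Repeat $R$ times: set $u_i\leftarrow\xi_i/S(x_i)$ for all $i$, then $v_j\leftarrow\zeta_j/T(y_j)$ for all $j$. The $\xi_i,\zeta_j$ are fresh independent $\mathrm{Gamma}(a,a)$ variables (shape and rate $a$).
3. Rescale $(u,v)\leftarrow(u/u_1,u_1v)$.
4. *Sampling.* Draw a multiset $Z$ in $\mathcal U$ with independent Poisson multiplicities of means (3).
5. *Release.* Apply Lemma 1 with $\delta_0=\delta/30$. Set $\check\lambda(E)=\big(\sqrt{\hat Z(E)}-\sqrt\gamma/2\big)_+^2$, $\check\lambda(\emptyset)=0$, and
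$$\check S(x)=\frac1b\int_0^\infty\check\lambda(w_x>s)\,ds,\qquad\check T(y)=\frac1b\int_0^\infty\check\lambda(w_y>s)\,ds.$$
6. Let $\check\theta=(-\eta\log\check S,-\eta\log\check T)$ and $\check p=p_{\check\theta}$. Unless $|\log\check p|\le10L$ everywhere, output $0$.
7. *Trimming.* Let $\check M(x)=\max_y\check p(x,y)$, $\check M(y)=\max_x\check p(x,y)$, and $\mathcal H=\{\check M>\tau\}$. Output $\theta=\check\theta-\eta\mathbf 1_{\mathcal H}\log\check M$.

The noise in Step 2 is large on each coordinate, but it averages out in $S$ and $T$. Step 7 lowers the potentials at points where a few records could dominate these averages.

### *B. Convergence Analysis and the PUT*

**Theorem 1** (Utility). *For every cost and every dataset, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathsf G(\theta)\le C\gamma\,\frac{B^2}{\eta}\cdot\frac{\Gamma}{n\varepsilon}.$$

*The algorithm uses $O(n^2e^L\log(en/\delta))+\mathrm{poly}(n,N,\log(1/\delta))$ real arithmetic operations and scalar random draws.*

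**Theorem 2** (Privacy). *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

**Remark 1** (Source of the improvement). We analyze privacy at the stationary law, so no privacy loss accumulates over the sweeps. The utility proof uses no strong convexity. The contraction rate of the iteration therefore affects only the running time.

**Theorem 3** (Lower bounds). *Let $n\ge3$ and $\delta\le\varepsilon/100$.*

*(i) For every $\Lambda\in[1,e^L]$, there is a cost with values in $[0,B]$, $N\le2n+1$, and $\Gamma\le4\Lambda$ such that*

$$\mathsf U_\eta(c)\ge c_0\max\Big\{\eta,\frac B{\log(en)}\Big\}\min\Big\{1,\frac\Lambda{n\varepsilon}\Big\}.$$

*(ii) Every cost with $\Gamma\ge1440\max\{1,n\varepsilon\}$ has $\mathsf U_\eta(c)\ge\eta/12000$.*

Together, these theorems identify the worst-case tradeoff.

**Corollary 1** (Minimax PUT). *Let $n\ge3$, $N\ge2n+1$, $\delta\le\varepsilon/100$, and $\eta\le B$. Over costs in $[0,B]$ on alphabets of size at most $N$,*

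$$\sup_c\mathsf U_\eta(c)=\widetilde\Theta\Big(B\min\Big\{1,\frac{e^{B/\eta}}{n\varepsilon}\Big\}\Big),$$

*where $\widetilde\Theta$ hides only absolute constants and powers of $\log(nN/\delta)$. The upper bound is attained in time $\mathrm{poly}(n,N,\log(1/\delta))$.*

**Remark 2** (Comparison to strongly convex optimization). Even when $B=\eta$, Theorem 3(i) rules out a rate of $(n\varepsilon)^{-2}$ with polylogarithmic dependence on $N$. This answers, for EOT, the lower-bound question of [1, Remark 4].

**Remark 3** (What remains open). For an individual cost with $\Gamma\ge1440$, the sample size needed for gap $10^{-5}\eta$ lies between $\Omega(\Gamma/\varepsilon)$ and $\widetilde O(L^2\Gamma/\varepsilon)$. We do not determine the optimal power of $L$ here, the logarithmic factors, or the rate for $\delta=0$.

### *C. Application to Lipschitz Costs*

The upper bound extends to continuous domains. Let $\mathcal N(\mathcal X,\eta)$ be the least number of balls of radius $\eta$ that cover $\mathcal X$.

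**Corollary 2** (PUT for Lipschitz costs). *Let $\mathcal X,\mathcal Y$ be arbitrary subsets of the unit ball of $\mathbb R^d$. Let $c$ take values in $[0,B]$ and be $1$-Lipschitz in each argument, and let $\eta\le1\wedge B$. Some $(\varepsilon,\delta)$-DP mechanism achieves*

$$\mathbb E\,\mathsf G\le\mathrm{poly}\Big(d,\log\frac{en}{\eta\delta}\Big)\frac{B^2}{\eta\,n\varepsilon}\min\big\{e^{B/\eta},\,\mathcal N(\mathcal X,\eta),\,\mathcal N(\mathcal Y,\eta)\big\}.$$

Thus the error is polynomial in $1/\eta$ as soon as one of the two domains has bounded dimension.

## V. Proofs

Dividing the cost and the potentials by $\eta$, we take $\eta=1$ except in Section V-D.

### *A. Proof of Theorem 1*

The operation count follows from the description of the algorithm and Lemma 1. It remains to prove $\mathbb E\,\mathsf G\le CL\Gamma\beta$. If $\beta>1/100$, this follows from $\mathsf G(0)\le L$. So assume $\beta\le1/100$, which gives $b\ge100$, $1/a\le n$, and $n\ge1000L$. Until the last paragraph of the proof, $\mu$ refers to the data after $x_1$ has been replaced.

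*1) The stationary law.* Identify $(u,v)$ with $(u/s,sv)$ for all $s>0$. Let $Q$ be the law on these classes whose density in the coordinates $(\log u,\log v)$ is proportional to

$$\prod_iu_i^a\prod_jv_j^a\,\exp\Big(-\frac an\sum_{i,j}u_iK(x_i,y_j)v_j\Big).\tag{4}$$

Concretely, we fix any one coordinate at $1$. Different choices are related by linear changes of the logarithmic coordinates, so they give the same law. Integrating out $u$ leaves at most a constant times $\prod_j(v_j/\sum_kv_k)^a$. This is a Dirichlet integrand, so $Q$ is well defined.

Under $Q$, the variables $\xi_i:=u_iS(x_i)$ are i.i.d. $\mathrm{Gamma}(a,a)$ and independent of $v/v_1$. Likewise, the $\zeta_j:=v_jT(y_j)$ are i.i.d. $\mathrm{Gamma}(a,a)$ and independent of $u/u_1$. Hence Step 2 is the Gibbs sampler for $Q$. The Gamma density and Markov's inequality give

$$\mathbb P(|\log\xi_i|>s)\le2e^{-as}+e^{-s}.\tag{5}$$

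**Lemma 3** (Linear convergence). *After Step 3, the law of $(u,v)$ is within total variation $\delta/(10n^2)$ of $Q$.*

*Proof.* We have
$$\frac{\partial\log S(x)}{\partial\log v_j}=\frac{v_jK(x,y_j)}{nS(x)}\ge e^{-L}\frac{v_j}{\sum_kv_k}.$$
These derivatives sum to one over $j$, and the lower bound does not depend on $x$. Integrating along a segment gives
$$\operatorname{osc}\log(S/S')\le(1-e^{-L})\operatorname{osc}\log(v/v').$$
The same holds for $T$ and $u$.

Run a stationary copy $(u',v')$ with the same noise for $R-1$ sweeps, and let $\omega=\operatorname{osc}\log(v/v')$. By (5), initially $\mathbb E\omega\le L+6n/a\le7n^2$. After these sweeps, $\mathbb E\omega\le\delta/(10n^3)$.

Rescale so that $|\log(v_j/v_j')|\le\omega$ for all $j$. If $\omega\le1$, the laws of the next $u$-updates have KL divergence at most $na\omega^2$. By Pinsker's inequality, they can be coupled to agree except with probability $\sqrt n\,\omega$, and this bound is trivial if $\omega>1$. When they agree, we use the same noise in the final $v$-update. ∎

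*2) Accuracy of the hidden potentials.* From now on $(u,v)\sim Q$. Define

$$\bar\theta=(\bar\varphi,\bar\psi)=(-\log S,-\log T),\qquad\bar p=p_{\bar\theta},\qquad\tilde\mu=\frac1n\sum_i\xi_i\delta_{x_i},\qquad\tilde\nu=\frac1n\sum_j\zeta_j\delta_{y_j}.$$

The measures $\tilde\mu,\tilde\nu$ have the same total mass $m\sim\mathrm{Gamma}(b,b)$. For all $x,y$,

$$\tilde\nu(\bar p(x,\cdot))=\tilde\mu(\bar p(\cdot,y))=1,\qquad e^{-2L}\le m\,\bar p(x,y)\le e^{2L}.\tag{6}$$

The identities follow from the definitions. The bounds follow from them because $\bar p(x,\cdot)$ varies by a factor of at most $e^{2L}$.

Let $\bar r(x)=\nu(\bar p(x,\cdot))$ and $\bar M(x)=\max_y\bar p(x,y)$, and define $\bar r(y),\bar M(y)$ symmetrically. Write $\sigma=\mu+\nu$, a measure on $\mathcal X\sqcup\mathcal Y$.

**Lemma 4** (Removing the weights). *For each $y$, let $f(y)$ be a Lipschitz function of $(\bar\varphi,\bar\psi)$ that is invariant under $(\bar\varphi,\bar\psi)\mapsto(\bar\varphi+s,\bar\psi-s)$ and $1$-Lipschitz in $\bar\varphi$ for the sup norm. Then $|\mathbb E(\tilde\nu-\nu)(f)|\le\Gamma/b$. The symmetric statement holds on $\mathcal X$.*

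*Proof.* Fix $u_1=1$. The density (4) is log-concave and integrable, so it decays exponentially. Its logarithmic derivative in $\log v_j$ is $a(1-\zeta_j)$. Integration by parts gives

$$a\,\mathbb E[(\zeta_j-1)f(y_j)]=\mathbb E\big[\partial f(y_j)/\partial\log v_j\big].$$

Since $\bar\psi$ does not depend on $v$, the derivative is at most $\max_xv_jK(x,y_j)/(nS(x))$ in absolute value. By Definition 2 with $\rho=\sum_jv_j\delta_{y_j}$, these maxima sum to at most $\Gamma$. Sum over $j$ and divide by $an$. ∎

**Lemma 5** (Moment bounds).

$$\mathbb E\,\sigma(\bar r\wedge2)\le2+\frac{4\Gamma}b,\qquad\mathbb E\,\sigma(\beta\bar M\wedge1)\le4\Gamma\beta,\qquad\mathbb E\,\sigma(\bar\theta)\ge\mathsf{OT}^1_c(\mu,\nu)-\frac{2\Gamma}b.$$

*Proof.* By (6) and (2), $\tilde\nu(\bar r)=1$ and $\tilde\nu(\bar M)\le\Gamma$, and likewise for $\tilde\mu$. Applying Lemma 4 to $(\bar r\wedge2)/2$ and to $\beta\bar M\wedge1$ gives the first two bounds.

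For the third, the measure $\bar p\,(\tilde\mu\otimes\tilde\nu)$ has marginals $\tilde\mu,\tilde\nu$. Integrating $p^*/\bar p\ge1+\log(p^*/\bar p)$ against it yields

$$(\tilde\mu+\tilde\nu)(\bar\theta)\ge(\tilde\mu+\tilde\nu)(\theta^*)+m-(\tilde\mu\otimes\tilde\nu)(p^*).$$

The first two terms on the right have means $\mathsf{OT}_c^1$ and $1$.

For the last term, write $\zeta_j=\sum_i\xi_iP_{ij}$ with $P_{ij}=v_jK(x_i,y_j)/(nS(x_i))$. The matrix $P$ has unit row sums and is independent of $\xi$. Hence $\mathbb E\xi_i\zeta_j=1+\mathbb EP_{ij}/a$, and (2) gives

$$\mathbb E(\tilde\mu\otimes\tilde\nu)(p^*)\le1+\frac1b\,\mu\big(\max_yp^*(\cdot,y)\big)\le1+\frac\Gamma b.$$

Finally, since $\tilde\mu$ and $\tilde\nu$ have equal mass,

$$(\tilde\mu+\tilde\nu-\sigma)(\bar\theta)=(\tilde\mu-\mu)\big(\bar\varphi-\mu(\bar\varphi)\big)+(\tilde\nu-\nu)\big(\bar\psi+\mu(\bar\varphi)\big).$$

The first term has mean zero by independence. The second has mean at most $\Gamma/b$ by Lemma 4. ∎

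*3) Accuracy of the release.* Let $\Omega$ be the event on which the following three conditions hold.

- (E1) $|\sqrt{\tilde\nu(A)}-\sqrt{\nu(A)}|\le\sqrt\beta$ for every set $A=\{\bar p(x,\cdot)>s\}$, and symmetrically for $\tilde\mu,\mu$.
- (E2) $|\log\xi_1|\le n^2/4$.
- (E3) $\sqrt{\lambda(E)}-\sqrt\gamma\le\sqrt{\check\lambda(E)}\le\sqrt{\lambda(E)}$ for every $E\in\mathcal E$.

We claim that $\mathbb P(\Omega^c)\le n^{-2}$. If $X$ is $\mathrm{Gamma}(k,1)$ or $\mathrm{Poisson}(k)$, its Chernoff exponent at $x$ is at least $(\sqrt x-\sqrt k)^2$. Thus

$$\mathbb P\big(|\sqrt X-\sqrt k|>s\big)\le2e^{-s^2}.\tag{7}$$

The family of sets $A$ in (E1) has at most $N^2$ nonempty members and depends only on $u/u_1$. Given $u/u_1$, we have $b\tilde\nu(A)\sim\mathrm{Gamma}(b\nu(A),1)$. So (E1) fails with probability at most $4N^2e^{-\gamma}$. By (5), (E2) fails with probability at most $3e^{-25n}$.

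Under (E1), $\sqrt m\in[0.9,1.1]$ and $\lambda(\mathcal U)\le2bm\le n/4$. Apply (7) with $s=\sqrt\gamma/4$ to $|Z|$ and to every $Z(E)$. In particular, this gives $|Z|\le n$. For large $C_0$, the error in Lemma 1 is also at most $\sqrt\gamma/4$. Hence (E3) holds except with probability $2n^{-3}$, and the claim follows.

**Lemma 6** (Pointwise errors). *Let $\Delta=\check\theta-\bar\theta$ and $\chi=\sqrt{2\beta\bar M}$. On $\Omega$:*

*(i) $0\le\Delta\le2L+\log4$, and the test in Step 6 is passed.*

*(ii) Wherever $\bar M\le\tau$, we have $e^\Delta\le4$, $\Delta\le3\chi$, and $|\bar r-1|\le2\chi\le1$.*

*(iii) $\mu\big(\tau\wedge e^{\bar\varphi+\check\psi(y)-c(\cdot,y)}\big)\le9$ for every $y$, and symmetrically for every $x$.*

*Proof.* Since $u_1=1$, we have $S(x_1)=\xi_1$. By (E2) and (6), both $|\log S|$ and $|\log T|$ are at most $n^2/4+4L+1$. The restriction $|t|\le n^2$ therefore removes no mass from (3). Consequently, $\lambda(w_x)=bS(x)$, and the tokens at $y$ have total intensity $b\tilde\nu(\{y\})$. Each such token of positive intensity satisfies

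$$\tfrac12\,\bar p(x,y)S(x)<w_x(y,t)<2\,\bar p(x,y)S(x).\tag{8}$$

The same facts hold with $\mathcal X$ and $\mathcal Y$ exchanged.

(i) By (E3), $\check S\le S$. For $s\le e^{-2L}S(x)/(2m)$, (6) and (8) give $\lambda(w_x>s)=bm$, so $\check\lambda(w_x>s)\ge bm/2$. Hence $\check S\ge e^{-2L}S/4$. Together with (6), this gives $|\log\check p|\le10L$.

(ii) By (8), $\lambda(w_x>s)=0$ for $s\ge2\bar M(x)S(x)$. Condition (E3) and the triangle inequality in $L^2([0,2\bar M(x)S(x)])$ give
$$\sqrt{\check S(x)}\ge(1-\chi(x))\sqrt{S(x)}.$$
In the same way, (E1), (6), and the triangle inequality in $L^2([0,\bar M(x)])$ give $|\sqrt{\bar r(x)}-1|\le\chi(x)/\sqrt2$. If $\bar M(x)\le\tau$, then $\chi(x)\le1/2$, and the claims follow.

(iii) Let $g=K(\cdot,y)/S$. Using (E1), then (8), then (E3),

$$\mu(g>s)\le2\tilde\mu(g>s)+2\beta\le\frac2b\lambda(w_y>s/2)+2\beta\le\frac4b\check\lambda(w_y>s/2)+6\beta.$$

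Integrate over $0\le s\le\tau\check T(y)$ and divide by $\check T(y)$. The result is at most $8+6\beta\tau\le9$. ∎

To bound the trimmed mass, we need a truncated version of (2).

**Lemma 7** (Few large rows). *Let $p=p_\theta$ for some $\theta=(\varphi,\psi)$, and suppose $\mu(1\wedge p(\cdot,y))\le s$ for all $y$. Then $A=\{x:\max_yp(x,y)\ge1\}$ has $\mu(A)\le8\Gamma s$.*

*Proof.* Assume $\mu(A)>0$. Draw $k=\lceil\mu(A)/(2s)\rceil$ independent points $X_i$ from $\mu(\cdot\mid A)$. Choose $Y_i$ as a function of $X_i$ with $p(X_i,Y_i)\ge1$.

The sum $\sum_{j\ne i}1\wedge p(X_j,Y_i)$ has mean at most $1/2$, so it is below $1$ with probability at least $1/2$. In that case no term is truncated, and
$$\frac{p(X_i,Y_i)}{\sum_jp(X_j,Y_i)}\ge\frac12.$$
By Definition 2 with $\rho=\sum_ie^{\varphi(X_i)}\delta_{X_i}$, these ratios sum over $i$ to at most $\Gamma$. Taking expectations gives $k/4\le\Gamma$. ∎

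*4) Conclusion.* Work on $\Omega$. If $x\in\mathcal H$, then either $\bar M(x)>\tau$ or, by Lemma 6(ii), $\max_ye^{\bar\varphi(x)+\check\psi(y)-c(x,y)}>\tau/4$. By Lemma 6(iii), Lemma 7 applies to $(4/\tau)e^{\bar\varphi\oplus\check\psi-c}$ with $s=36/\tau$. Treating $\mathcal Y$ in the same way, we obtain

$$\sigma(\mathcal H)\le8\,\sigma(\beta\bar M\wedge1)+C\Gamma\beta.\tag{9}$$

If $x$ or $y$ lies in $\mathcal H$, then $p_\theta(x,y)\le1$. Otherwise,
$$p_\theta(x,y)=\bar p(x,y)e^{\Delta(x)+\Delta(y)}\le\tfrac12\,\bar p(x,y)\big(e^{2\Delta(x)}+e^{2\Delta(y)}\big).$$
Also, $\theta\ge\bar\theta-10L$ on $\mathcal H$. Therefore

$$\mathsf F(\theta)\le-\sigma(\bar\theta)+11L\,\sigma(\mathcal H)+\sigma\Big(\mathbf 1_{\mathcal H^c}\big(\tfrac12\bar re^{2\Delta}-\Delta\big)\Big).$$

Outside $\mathcal H$ we have $\bar M\le\check M\le\tau$, so Lemma 6(ii) gives

$$\tfrac12\bar re^{2\Delta}-\Delta=\tfrac12\bar r+(\bar r-1)\Delta+\tfrac12\bar r\,\ell(2\Delta)\le\tfrac12(\bar r\wedge2)+C(\beta\bar M\wedge1).$$

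Combining this with (9), on $\Omega$ we have $\mathsf G(\theta)\le W$, where

$$W:=\mathsf{OT}^1_c-1-\sigma(\bar\theta)+\tfrac12\sigma(\bar r\wedge2)+CL\,\sigma(\beta\bar M\wedge1)+CL\Gamma\beta.$$

Lemma 5 gives $\mathbb EW\le CL\Gamma\beta$. By (6), $W\ge\log m-3L-1$ always, and $\mathbb E\log^2m\le C$. The Cauchy–Schwarz inequality then gives $\mathbb E[W\mathbf 1_\Omega]\le CL\Gamma\beta+CL/n$.

It remains to handle the exceptional events and to restore $x_1$. Every possible output satisfies $e^{-30L}\le p_\theta\le\tau$, so its gap on any dataset is at most $\tau+31L\le Cn$. Thus $\Omega^c$ and the error in Lemma 3 contribute at most $C/n$. On $\Omega$, we have $\nu(p_\theta(x,\cdot))\le33$ for every $x$, and $\operatorname{osc}\varphi\le41L$. Restoring $x_1$ therefore changes $\mathsf F(\theta)$ by at most $CL/n$, and it changes $\mathsf{OT}^1_c$ by at most $L/n$. Since $\Gamma\beta\ge1/n$, the proof is complete. ∎

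### *B. Proof of Theorem 2*

We may assume $\beta\le1/100$. Suppose first that $(u,v)\sim Q$, with $u_1=1$. The record $x_1$ is never used. Let $D,D'$ differ in $x_i$ for some $i\ge2$. A change in some $y_j$ is handled in the same way.

Let $V$ collect all coordinates of $(u,v)$ except $u_i$. After integrating (4) over $\log u_i$, the record $x_i$ enters only through the factor $S(x_i)^{-a}$. Changing $x_i$ multiplies this factor by a number in $[e^{-aL},e^{aL}]$. Hence the normalized densities of $V$ under $D$ and $D'$ agree within a factor $e^{2aL}$. Under either dataset, $a\xi_i\sim\mathrm{Gamma}(a,1)$ is independent of $V$.

Let $\lambda^0$ be the intensity (3) computed with $u_i=0$. It is the same function of $V$ under both datasets. Setting $u_i=0$ removes at most $a\xi_i$ of the intensity on $\mathcal X$-tokens. By the $3$-Lipschitz property, it changes the intensity on $\mathcal Y$-tokens by at most
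$$3a\sum_j\frac{v_jK(x_i,y_j)u_i}{n}=3a\xi_i$$
in $\ell^1$. So $\|\lambda-\lambda^0\|_1\le4a\xi_i$.

Fix an output event $A$ and put $f(Z)=\mathbb P(\theta\in A\mid Z)+8\delta_0$. Steps 5–7 access the data only through Lemma 1. Hence inserting or deleting a token changes $f$ by a factor of at most $9/8$.

Let $\bar f(\lambda)$ be the mean of $f$ under Poisson sampling with intensity $\lambda$. Adding independent Poisson tokens of total intensity $s$ multiplies this mean by a factor in $[e^{-s/9},e^{s/8}]$. Comparing both $\lambda$ and $\lambda^0$ with $\lambda\wedge\lambda^0$, we get

$$e^{-a\xi_i/2}\bar f(\lambda^0)\le\bar f(\lambda)\le e^{a\xi_i/2}\bar f(\lambda^0).$$

Since $\mathbb Ee^{a\xi_i/2}=2^a$ and $\mathbb Ee^{-a\xi_i/2}=(2/3)^a$,

$$\mathbb E_Df\le2^a\,\mathbb E_D\bar f(\lambda^0)\le2^ae^{2aL}\,\mathbb E_{D'}\bar f(\lambda^0)\le3^ae^{2aL}\,\mathbb E_{D'}f\le e^\varepsilon\,\mathbb E_{D'}f.$$

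The stationary mechanism is thus $(\varepsilon,14\delta_0)$-DP. Lemma 3 adds at most $(1+e)\delta/10$ to the second parameter, and the total is below $\delta$. ∎

### *C. Proof of Theorem 3*

Write $d_H$ for the Hamming distance.

**Lemma 8** (Decoding). *Let $\delta\le\varepsilon/100$. Let $D_z$, $z\in\{\pm1\}^I$, be datasets such that flipping one bit changes at most $2/\varepsilon$ records. If $z$ is uniform and $\hat z$ is computed from an $(\varepsilon,\delta)$-DP output on $D_z$, then $\mathbb E\,d_H(\hat z,z)\ge|I|/10$.*

*Proof.* By group privacy, each bit is protected with parameters $(2,0.15)$. Given the other bits, its error probability is at least $0.85/(1+e^2)>1/10$. ∎

For part (i), set

$$k=\lfloor1/\varepsilon\rfloor\wedge\lfloor n/2\rfloor,\qquad w=k/n,\qquad J=\big\lfloor\Lambda\wedge(2w)^{-1}\big\rfloor.$$

Then $J\ge1$ and $Jw\ge\frac16\min\{1,\Lambda/(n\varepsilon)\}$. We give one cost that forces a gap of order $Jw$. When $L\ge40\log(en)$, we give another that forces a gap of order $LJw$. Together they prove (i).

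*1) A gap of order $Jw$.* Let $q\ge2$ be the largest power of two with $Jqw\le1$, so that $Jqw>1/2$. Let $H$ be a $q\times q$ Hadamard matrix whose first column is constant.

For each $g\in[J]$, group $g$ consists of rows $(g,i)\in\mathcal X$ and columns $(g,j,\pm)\in\mathcal Y$, where $i,j\in[q]$. Group $0$ has one row and one column. Set

$$K\big((g,i),(g,j,\pm)\big)=\frac{3\pm H_{ij}}4,\qquad K(0,0)=1,$$

and $K=e^{-L}$ between different groups. Lemma 2 gives $\Gamma\le2(J+1)\le4\Lambda$.

The dataset $D_z$ has $k$ records at each row $(g,i)$ and at each column $(g,j,z_{gj})$. The remaining records lie in group $0$. We fix $z_{g1}=+1$, which leaves $J(q-1)\ge1/(4w)$ free bits.

We first bound the optimal potentials from below. Let $\alpha_g$ and $\alpha'_g$ be the integrals of $e^{\varphi^*}$ and $e^{\psi^*}$ over group $g$, against $\mu$ and $\nu$. Shift the potentials so that $\sum_g\alpha_g=\sum_g\alpha_g'=:A$.

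Each group has equal $\mu$- and $\nu$-mass, so its outflow under the optimal coupling equals its inflow. This reads $\alpha_g(A-\alpha'_g)=\alpha'_g(A-\alpha_g)$, and hence $\alpha_g=\alpha'_g$. The mass transported within group $g$ is at least $\alpha_g^2/2$. It follows that $A\le\sqrt{2(J+1)}\le2\sqrt J$, and that $\alpha_g\le\sqrt{2/J}$ for $g\ge1$. As $J\le e^L$,

$$qw\le\alpha_g(\alpha_g+e^{-L}A)\le4\alpha_g/\sqrt J\qquad(g\ge1).$$

Within a group, $e^{\varphi^*}$ and $e^{\psi^*}$ vary by a factor of at most $2$. Therefore

$$e^{\varphi^*},\,e^{\psi^*}\ge\sqrt J/8\quad\text{on groups }1,\dots,J.\tag{10}$$

Define a pseudometric by

$$\operatorname{dist}(\varphi,\varphi')^2=\frac1{Jq}\sum_{g=1}^J\min_{s\in\mathbb R}\sum_{i}1\wedge\big(\varphi(g,i)-\varphi'(g,i)-s\big)^2.$$

By (10), $p^*\ge J/128$ within these groups. Then (1) gives $\mathsf G(\theta)\ge\operatorname{dist}(\varphi,\varphi_z^*)^2/1536$ on $D_z$.

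Next we separate the optimizers. Fix $z,z'$ and $g$, and let $t_i=\varphi^*_z(g,i)-\varphi^*_{z'}(g,i)-s$ for a minimizing $s$. We may take $s$ within the range of the differences, so $|t_i|\le2\log2$. Put $f_i=e^{-\varphi_z^*(g,i)}$ and $f_i'=f_ie^{t_i}$. By (10), $|f_i-f_i'|\le32|t_i|/\sqrt J$.

For $j\ge2$, the marginal equations and the orthogonality of $H$ give

$$\frac1q\sum_if_iH_{ij}=\frac w4\,e^{\psi_z^*(g,j,z_{gj})}\,z_{gj}.$$

This coefficient has magnitude at least $w\sqrt J/32$. The corresponding coefficient of $f'$ has sign $z'_{gj}$. Bessel's inequality gives
$$\frac1q\sum_it_i^2\ge2^{-20}J^2w^2\,\#\{j:z_{gj}\ne z'_{gj}\}.$$
Summing over $g$ yields $\operatorname{dist}(\varphi_z^*,\varphi_{z'}^*)^2\ge2^{-22}Jw^2d_H(z,z')$.

Let $\hat z$ minimize $\operatorname{dist}(\varphi,\varphi^*_{\hat z})$. The triangle inequality gives $\mathsf G(\theta)\ge Jw^2d_H(\hat z,z)/C$, and Lemma 8 gives $\mathbb E\,\mathsf G\ge Jw/(40C)$.

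*2) A gap of order $LJw$.* Let $\mathcal X=\mathcal Y=\{0\}\cup([J]\times\{\pm1\})$ and $c=L\mathbf 1\{x\ne y\}$, so $\Gamma\le2J+1$. Let $\mu$ put mass $w$ on each $(g,\pm1)$, and let $\nu$ put mass $2w$ on each $(g,z_g)$. Both put the remaining mass $w_0=1-2Jw$ on $0$. Then $\mathsf{OT}^1_c\ge LJw$.

Let $\hat z_g$ minimize $\varphi(g,\cdot)$. Define a probability measure $\pi$ with mass $w_0$ at $(0,0)$ as follows. If $\hat z_g=z_g$, it sends mass $w$ from each of $(g,\pm1)$ to $(g,z_g)$. Otherwise it sends mass $2w$ from $(g,z_g)$ to itself. By the choice of $\hat z$, we have $\mu(\varphi)+\nu(\psi)\le\pi(\varphi\oplus\psi)$.

Apply $h\log p-p\le h\log h-h$ with $h=d\pi/d(\mu\otimes\nu)$ and $p=p_\theta$. This gives

$$1-\mathsf F(\theta)\le\pi(c)+\mathsf D_{\mathsf{KL}}(\pi\|\mu\otimes\nu)\le Lw\big(J-d_H(\hat z,z)\big)+2Jw\log(en).$$

Here we used $h\le n$ away from $(0,0)$ and $w_0\log(1/w_0)\le2Jw$. By Lemma 8, $\mathbb E\,\mathsf G\ge Jw(L/10-2\log(en))\ge LJw/20$.

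*3) Proof of (ii).* Now set $k=\lfloor1/\varepsilon\rfloor\wedge\lfloor n/3\rfloor$, $w=k/n$, and $J=\lfloor n/(3k)\rfloor$. Then $Jw\ge1/6$ and $J\le\max\{1,n\varepsilon\}\le\Gamma/1440$.

We first find a nearly diagonal rescaled submatrix of $K$. By symmetry, assume $\Gamma=\sum_x\rho^{y(x)}(x)$, where $\rho$ is a measure on $\mathcal X$ and $y(x)$ is a maximizer. Draw $X_0,\dots,X_{2J}$ independently from the law $x\mapsto\rho^{y(x)}(x)/\Gamma$, and put $Y_i=y(X_i)$.

The matrix $A_{ij}=\rho^{Y_j}(X_i)/\rho^{Y_i}(X_i)$ is a positive row and column rescaling of $K(X_i,Y_j)$. It has unit diagonal, and $\mathbb EA_{ij}=1/\Gamma$ for $i\ne j$. Fix a realization with $\sum_{i\ne j}A_{ij}\le6J^2/\Gamma$.

Cluster $i$ places mass $m_i$ at $X_i$ and mass $m_i$ at $Y_i$. Coinciding points keep separate labels. Pair up the clusters $1,\dots,2J$, and let bit $z_g$ decide whether pair $g$ has masses $(w,2w)$ or $(2w,w)$. Cluster $0$ takes the remaining mass, which is below $3w$, and is omitted if empty.

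The matrix $\pi_{ij}=m_im_jp^*(X_i,Y_j)$ has the form $s_iA_{ij}t_j$, and its $i$th row and column both sum to $m_i$. With $h_i=\frac12\log(s_i/t_i)$, we therefore have $\sum_{i\ne j}\pi_{ij}(h_j-h_i)=0$. Using $e^t\ge1+t$,

$$\sum_{i\ne j}\pi_{ij}\le\sum_{i\ne j}\pi_{ij}e^{h_j-h_i}=\sum_{i\ne j}\sqrt{\pi_{ii}\pi_{jj}}\,A_{ij}\le\frac{18wJ^2}\Gamma\le\frac{wJ}{80}.$$

So in all but at most $J/20$ pairs, both clusters satisfy $\pi_{ii}\ge\frac34m_i$. In such a pair, $p^*(X_i,Y_i)$ is at least $3/(4w)$ for the light cluster and at most $1/(2w)$ for the heavy one.

Decode by declaring light the cluster with the larger $p_\theta(X_i,Y_i)$. An error in such a pair forces $|\log(p_\theta/p^*)|\ge\frac12\log\frac32>\frac15$ at one of its two diagonal entries. That entry contributes at least $w/100$ to (1). Lemma 8 gives
$$\mathbb E\,\mathsf G\ge\Big(\frac J{10}-\frac J{20}\Big)\frac w{100}\ge\frac1{12000}.\qquad∎$$

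### *D. Proofs of Corollaries 1 and 2*

For Corollary 1, the lower bound is Theorem 3(i) with $\Lambda=e^L$. For the upper bound, output $0$ if $e^L\ge n\varepsilon$. Otherwise $e^L<n$ and $L<\log n$, so Theorems 1 and 2 with $\Gamma\le e^L$ give both the error and the running time. ∎

For Corollary 2, round the records to public $(\eta/n)$-nets of size at most $(3n/\eta)^d$. This changes the cost by at most $2\eta/n$. Run Algorithm 1 on the nets, extend its output through the rounding maps, and subtract $2\eta/n$ from $\varphi$. The gap increases by at most $4\eta/n$. Lemma 2 with $\omega=2\eta$ bounds $\Gamma$ by $e^2$ times either covering number. ∎

### *E. Proofs of Auxiliary Results*

*Proof of Lemma 1.* We use [5, Theorem 3.1], which states the following. Let $\kappa\in(0,1/2)$, $\varepsilon'\in(0,1]$, and $\delta',\beta'\in(0,1)$. There is a mechanism on $n$-element datasets, $(\varepsilon',\delta')$-DP under replacement, that outputs a nonnegative histogram $Z_\kappa$. With probability at least $1-\beta'$,

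$$|Z_\kappa(E)-Z(E)|\le\kappa Z(E)+\widetilde O\Big(\frac{(\log n\log\frac1{\delta'})^{3/2}\sqrt{\log|\mathcal U|}\,\log\frac{|\mathcal E|}{\beta'}}{\kappa\varepsilon'}\Big)\quad\text{for all }E\in\mathcal E,$$

where $\widetilde O(f)=O(f\log^Cf)$. By inspection, the algorithm in [5] runs in time polynomial in $n,|\mathcal U|,|\mathcal E|$, and $1/\kappa$.

Keep the first $n$ elements of $Z$ in a fixed order, padding with a dummy symbol if necessary. An insertion or deletion then becomes at most one replacement. Run the mechanism for $\kappa=2^{-2},\dots,2^{-\lceil\log_2n\rceil-2}$, splitting the privacy budget and the failure probability evenly. The additive errors are at most $A/\kappa$ for a common polylogarithmic $A\ge1$.

Output $\hat Z(E)=\min_\kappa(Z_\kappa(E)+A/\kappa)/(1-\kappa)$. With $z=Z(E)$, every $\kappa$ gives
$$z\le\hat Z(E)\le(1+4\kappa)z+4A/\kappa.$$
Some $\kappa$ lies between $\frac18$ and $\frac14$ times $\sqrt{A/(z+A)}$, and it yields $\hat Z(E)\le(\sqrt z+17\sqrt A)^2$. ∎

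*Proof of Lemma 2.* Suppose $\mathcal Y$ is partitioned. For $\rho$ on $\mathcal Y$ and $y$ in a cell $Y$ of positive mass, $\rho^x(y)\le e^\omega\rho(y)/\rho(Y)$. For $\rho$ on $\mathcal X$ and $y\in Y$, we have $\rho^y(x)\le e^\omega\rho^{y_Y}(x)$, where $y_Y$ minimizes $\rho(K(\cdot,y))$ over $Y$. Summing either bound gives $Je^\omega$. Finally, $\Gamma\ge1$ because each $\rho^x$ is a probability measure. ∎

*Proof of Proposition 1.* (i) Let $\mathcal X=\{0,1\}$, let $\mathcal Y$ be a single point, and let $c(x,y)=x$. The gap of a record-indexed output is $n^{-2}\sum_{i,j}\ell(\varphi_i+\psi_j-x_i)$. Draw the $x_i$ independently and uniformly. For each $j$, Lemma 8 shows that rounding $\varphi_i+\psi_j$ misidentifies at least a tenth of the $x_i$ in expectation. Each error gives a term of size at least $\ell(-1/2)>1/10$.

(ii) Let $d=n^3$, $\mathcal X=\{0,\dots,d\}$, and $\mathcal Y=\{0,1\}^d$. Set $K(0,y)=1/2$ and $K(k,y)=(1+y(k))/2$ for $k\in[d]$. Given any $y_1,\dots,y_n$, place $\lceil n/2\rceil$ of the $x$-records at $0$ and draw the others independently and uniformly from $[d]$.

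The number $e^{\varphi^*(0)-\varphi^*(k)}-1$ is an average of the bits $y_j(k)$ with weights $e^{\psi^*(y_j)}$. These weights agree within a factor of $2$, so the average is within $0.18$ of the unweighted mean.

Estimate that mean by $e^{\varphi(0)-\varphi(k)}-1$. An error above $1/3$ forces, for every $y$, $|\log(p_\theta/p^*)|\ge0.03$ at $(0,y)$ or at $(k,y)$. Since $p^*\ge1/4$, (1) shows that the fraction of sampled $k$ with such an error is at most $C\mathsf G(\theta)$. By privacy in one sampled $x$-record, a fresh uniform $k$ has such an error with probability at most $eC\,\mathbb E\mathsf G+\delta$.

Bun, Ullman, and Vadhan [22, Section 3] prove the following for some absolute constant $\kappa>0$. A $(1,o(1/n))$-DP mechanism that, with probability $2/3$, estimates all but a $\kappa$ fraction of the $d$ coordinate means within $1/3$ needs $n=\widetilde\Omega(\sqrt d)$. If $\mathsf U_1(c)$ were below a small enough absolute constant, Markov's inequality would give such a mechanism for $d=n^3$. This is impossible for large $n$. ∎
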